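# Generalized Weighted Model Counting without Knowing the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the total weight of the valuations that satisfy a DNF formula when weights can only be queried one valuation at a time. Xia (2012) obtained a fully polynomial-time randomized approximation scheme (FPRAS) when the input includes a tractable Bayesian network that matches the normalized weights within a factor $c$. We show that, for positive weights and polytrees of bounded in-degree, it is enough that such a network *exists*. Our unbiased FPRAS is told $c$ and the in-degree bound, but neither the graph nor the parameters. Given a junction tree and the positions of any zeros, the same method handles any network in time polynomial in the size of the junction tree, again without its parameters. Both running times are polynomial in $c$. These results hold even though no pointwise approximation with a polynomial factor can, in general, be recovered from polynomially many queries.

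## Introduction

In a combinatorial prediction market, a security is a logical formula, and its price is the sum of the prices of exponentially many outcomes. Xia (2012) abstracted this computation as *generalized weighted model counting (GWMC)*. His main theorem gives an unbiased estimator for DNF formulas. It takes as input a Bayesian network $\pi^*$ that approximates the normalized weights within a factor $c$, together with an oracle for the marginals of $\pi^*$. For a polytree $\pi^*$ the estimator is an FPRAS.

That theorem leaves the task of finding $\pi^*$ to an expert. One might hope to learn $\pi^*$ from weight queries and then apply the theorem, but this is impossible. Even when a network with no edges approximates the weights within a factor 2, polynomially many queries cannot produce an approximation within a factor $2^{n^{1/3}-1}$, where $n$ is the number of variables (Proposition 3).

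Our main result (Theorem 1) is that one can count without ever having $\pi^*$.

- If the weights are positive and $\pi^*$ is a polytree of bounded in-degree, there is an unbiased FPRAS that needs neither its graph nor its parameters. Out-degrees are unrestricted, and no high-temperature or minimum-edge-strength condition is imposed.
- For an arbitrary $\pi^*$, it suffices to know a junction tree and the positions of the zeros in the tables. The time is polynomial in the size of the junction tree. This covers every instance of Xia's polytree FPRAS with less input.

The algorithm first finds a junction tree that may miss many true interactions, but only harmless ones. It then fits a proposal distribution on this tree by annealing. The proposal can be far from the target at individual points, yet its importance weights have polynomial variance.

**Related Work.** The final step of our algorithm is the coverage estimator of Karp, Luby, and Madras (1989), used for correlated weights by Xia and Pennock (2011) and Xia (2012). Recent work gives faster DNF counters for product weights (Burkhardt, Harris, and Schmitt 2026) and tight bounds for unions of sets that can be sampled (Bringmann et al. 2024). Block and Shetty (2026) analyze partition function estimation from a given proposal, and Sinclair and Jerrum (1989) turn crude estimates of marginal weights into an FPRAS. All of these start from a sampler or from marginal information, which we do not have. Work on learning tree-like models (Chow and Liu 1968; Narasimhan and Bilmes 2004; Choo et al. 2023) likewise assumes samples from the target.

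When $\pi^*$ has no edges, the perturbation argument of Holley and Stroock (1987) shows that single-variable updates mix rapidly. Such updates can already be exponentially slow on a star. The obstacle to pointwise recovery was discovered for approximately modular functions (Chierichetti et al. 2015; Feige, Feldman, and Talgam-Cohen 2017). We know of no earlier FPRAS under either set of assumptions above.

Several of our tools are borrowed. Adaptive and annealed importance sampling are established methods (Ortiz and Kaelbling 2000; Neal 2001). Jerrum, Sinclair, and Vigoda (2004) re-estimate the weights of rare configurations along an annealing schedule, and we follow that pattern. Lemma 3 is a tree analogue of the inequality of John and Nirenberg (1961). Our greedy choice of edges is modeled on Chow and Liu (1968), and the grouping argument in Lemma 4 comes from Montgomery-Smith (1990).

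**Comments on Significance and Limitations.** The improvement is in the hypotheses. Our exponents are very large, and when $\pi^*$ and its marginals are available the earlier algorithms are much faster. Xia's theorem also applies to networks with large junction trees if a marginal oracle is supplied. Proposition 3 shows that in that generality the parameters of $\pi^*$ cannot be withheld. We do not settle the case of unknown graphs of bounded treewidth.

## Preliminaries

### Networks and Junction Trees

Valuations are points $x\in\{-1,1\}^n$. Every real function on this cube has an expansion $g=\sum_S\hat g(S)x^S$, where $x^S=\prod_{v\in S}x_v$ and $|\hat g(S)|\le\max|g|$.

A *family* of a Bayesian network is a variable together with its parents. The *moral graph* joins any two variables in a common family. A *polytree* is a network with no undirected cycle.

A *block* of a graph is a bridge or a maximal 2-connected subgraph. We use four standard facts: each cycle lies in one block; two blocks share at most one vertex; a path between two vertices of a block stays in that block; and the vertex–block incidence graph is a forest. For a polytree of in-degree at most $d$, the blocks of the moral graph are families, so they have at most $d+1$ vertices.

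A *junction tree* $T$ has a bag $B_z\subseteq[n]$ at each node $z$, and the nodes containing any given variable form a nonempty subtree. Its *size* is $N=\sum_z2^{|B_z|}$. It is a junction tree *of a network* if each family lies in a bag. Replacing nodes by paths of copies, which at most squares the size, we assume that all degrees are at most 3. Let $\mathcal L(T)$ be the space of functions $\sum_zg_z(x_{B_z})$. It is spanned by the at most $N$ monomials that lie within bags.

Let $\Omega$ be a nonempty set of valuations obtained by forbidding some assignments to bags. For a function $u$, let $\mu_u$ be the distribution on $\Omega$ proportional to $e^u$, and let $E_u$ be its expectation. A *pinning* $\sigma$ is an assignment to one bag that extends to a point of $\Omega$. A superscript $\sigma$ denotes conditioning on it.

For $g\in\mathcal L(T)$, the distribution $\mu_g$ has the *Markov property*: the two sides of an edge $yz$ of $T$ are independent given $x_{B_y\cap B_z}$. The junction tree algorithm evaluates and samples $\mu_g$ and each $\mu_g^\sigma$ in $N^{O(1)}$ arithmetic operations.

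### Importance Sampling and Fitting

**Lemma 1.** *Let $u,v$ be functions on a finite set with $E_ue^{2|u-v|}\le R$. Then $\sum_x\mu_u(x)^2/\mu_v(x)\le R$, and every $\varphi\ge0$ satisfies*
$$E_v\varphi\le R\,(E_u\varphi^2)^{1/2},\qquad E_u\varphi\le R\,(E_v\varphi^2)^{1/2}.$$

**Proof.** The ratio $\ell=\mu_v/\mu_u$ equals $e^{v-u}/E_ue^{v-u}$. Both $E_ue^{v-u}$ and $E_ue^{u-v}$ are at most $\sqrt R$, and their product is at least 1. Hence $E_u\ell^2\le R^2$ and $\sum\mu_u^2/\mu_v=E_v\ell^{-2}=E_u\ell^{-1}\le R$. Now apply Cauchy–Schwarz. □

**Lemma 2 (Blumer et al. 1989).** *There is an absolute constant $C_0\ge1$ with the following property. Fix a space $\mathcal L$ of functions of dimension at most $N$, a function $u$, a number $K$, a distribution $P$, and $0<\delta<1$. Draw at least $C_0N/\delta^2$ independent samples from $P$. With probability at least $1-\delta$, every $g\in\mathcal L$ with $|g-u|\le K$ on all samples satisfies $P(|g-u|>K)\le\delta$.*

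This is the usual bound for consistent hypotheses. The sets $\{|g-u|>K\}$ are preimages of unions of two halfspaces in $\mathbb R^{N+1}$, so they have VC dimension $O(N)$.

## Generalized Weighted Model Counting from Weight Queries

**Definition 1 (Xia 2012).** *Let $w\ge0$ be a weight function with total weight $W>0$, and let $\pi_w=w/W$. GWMC asks for $W(F)=\sum_{x:F(x)=1}w(x)$. A distribution $\pi^*$ is a $c$-approximation to $\pi_w$ if $\pi_w/c\le\pi^*\le c\,\pi_w$ everywhere.*

We are given a DNF formula $F=C_1\vee\dots\vee C_k$, the number $c$, and a procedure QueryWeight that returns $w(x)$ as a rational of at most $L$ bits, with $L$ known. For polynomial-time computable weights, $L$ is polynomial. A *step* is a weight query, a coin flip of rational bias, or an arithmetic operation on rationals of polynomial length. Put
$$\Delta=\lceil\ln(20\,cnkL)\rceil\ge3 .$$

Let $\Omega$ be the common support of $w$ and $\pi^*$. For $x\in\Omega$, let $f(x)\in[-L,L]$ be an integer within 1 of $\ln w(x)$, computed by a fixed rule. For the analysis, define
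$$h(x)=\ln W+\sum_v\ln\pi^*(x_v\mid x_{\mathrm{parents}(v)}),$$
where table entries used by no point of $\Omega$ are replaced by 1. Every used entry is at least $\min_\Omega\pi^*\ge e^{-2L}2^{-n}/c$. Therefore
$$|f-h|\le\Delta\ \text{ on }\Omega,\qquad |h|\le e^{2\Delta}\ \text{ everywhere}.\tag{1}$$
Each monomial of $h$ is a clique of the moral graph. These properties persist when some variables are fixed and deleted from the graph and the bags.

A learned junction tree need not contain every monomial of $h$. We require only that it represent $f$ up to a sub-Gaussian error.

**Definition 2.** *Let $\Gamma$ be a positive integer with $N,L\le e^\Gamma$. The junction tree $T$ is a $\Gamma$-scaffold for $f$ if for every $\beta\in[0,1]$ there is $h_\beta\in\mathcal L(T)$, with coefficients in $[-3^\Gamma,3^\Gamma]$, such that*
$$E^\sigma_{\beta f}\,e^{\lambda(\beta f-h_\beta)}\le e^{\Gamma(1+\lambda^2)}\quad\text{for all pinnings }\sigma\text{ and all }\lambda\in\mathbb R.\tag{2}$$

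**Example 1.** A junction tree of $\pi^*$ is a $\Gamma$-scaffold with $\Gamma=2\Delta+\lceil\ln N\rceil$. Take $h_\beta=\beta h$ and use (1).

## The Meta Algorithm

The algorithm uses two procedures. FindTree produces a scaffold when none is supplied, and Anneal turns a scaffold into a proposal distribution. Write $a=d+1$. The constant $A_d\ge1$ is chosen in Lemma 4, and $A\ge40000$ is an integer constant with $e^{A-2}\ge2C_0$.

**Procedure FindTree$(f,d)$**

1. Draw $\lceil C_0(n+1)^ae^{2A_d\Delta}\rceil$ uniform valuations.
2. By linear programming, find a polynomial $g$ of degree at most $a$ with $|g-f|\le\Delta$ on these valuations. If there is none, let $g=0$.
3. For each pair of variables, let $\omega_{uv}=\max_{S\ni u,v}|\hat g(S)|$.
4. Start with the empty graph $H$ and scan all pairs in nonincreasing order of $\omega$. Add a pair to $H$ if all blocks still have at most $a$ vertices afterwards.
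5. Return the vertex–block incidence tree of $H$, with its degrees reduced to 3. Its bags are single variables and blocks of $H$.

The graph $H$ is connected, because bridges are always accepted.

**Procedure Anneal$(f,T,\Gamma)$**

1. Let $K=A\Gamma$, $M=\lceil C_0Ne^{3200K}\rceil$, and $g=0$.
2. For $i=1,\dots,L$, let $f_i=(i/L)f$ and do the following.
   - For every pinning $\sigma$, draw $M$ independent samples from $\mu_g^\sigma$.
   - By linear programming, find $g'\in\mathcal L(T)$, with coefficients in $[-3^\Gamma,3^\Gamma]$, such that $|g'-f_i|\le K$ on all these samples. If there is none, let $g'=0$.
   - Obtain the new $g$ by moving each coefficient of $g'$ by at most $1/N$, so that its exponential is a rational with $e^{O(\Gamma)}$ bits.
3. Return $\mu_g$.

**Algorithm 1**

1. Discard every term $C_j$ satisfied by no point of $\Omega$.
2. For each remaining $C_j$, fix its variables and restrict $f$ to the others. Restrict the supplied junction tree, or call FindTree if there is none. Call Anneal, with $\Gamma$ from Example 1 or Proposition 2 respectively, to obtain a distribution $q_j$. If no variable is free, let $q_j$ be a point mass.
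3. Let $Z=\lceil8ke^{10K}/\epsilon^2\rceil$, and draw $x_{j1},\dots,x_{jZ}$ independently from each $q_j$.
4. With $\mathrm{cov}(x)$ the number of terms satisfied by $x$, return
$$\widehat W=\frac1Z\sum_j\sum_{i=1}^Z\frac{w(x_{ji})}{q_j(x_{ji})\,\mathrm{cov}(x_{ji})}.$$

**Theorem 1.** *Let $0<\epsilon<1$. Suppose that some Bayesian network $\pi^*$, which is not part of the input, is a $c$-approximation to $\pi_w$, and that one of the following holds.*

*(a) The weights are positive, and $\pi^*$ is a polytree of in-degree at most $d$, for a given constant $d\ge1$.*

*(b) We are given a junction tree of $\pi^*$ of size $N$, and the positions of the zeros in the tables of $\pi^*$.*

*Then Algorithm 1 is unbiased, and*
$$\Pr\big(|\widehat W-W(F)|\le\epsilon W(F)\big)>3/4 .$$
*It accesses $w$ only through QueryWeight. It takes $(cnkL)^{O_d(1)}/\epsilon^2$ steps in case (a), and $(cNkL)^{O(1)}/\epsilon^2$ steps in case (b).*

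The theorem rests on two propositions, which we prove in the next two subsections.

**Proposition 1.** *Anneal always takes $e^{O(\Gamma)}$ steps and returns a distribution $q$ with support $\Omega$. If $T$ is a $\Gamma$-scaffold for $f$, then $\sum_x\mu_f(x)^2/q(x)\le e^{9K}$ with probability at least $1-e^{-\Gamma}$.*

**Proposition 2.** *Suppose that $\Omega$ is the whole cube, that (1) holds, and that the monomials of $h$ are cliques of a graph $G$ whose blocks have at most $a$ vertices. FindTree takes $e^{O_d(\Delta)}$ steps. With probability at least $1-e^{-\Delta}$ it returns a $\Gamma$-scaffold for $f$, where $\Gamma=A'_d\Delta$ and the positive integer $A'_d$ depends only on $d$.*

**Proof of Theorem 1:** Step 1 is immediate in case (a), and is done by the junction tree algorithm in case (b). Whatever happens in Step 2, the support of $q_j$ is the set of points of $\Omega$ that satisfy $C_j$. Conditionally on the $q_j$, we therefore have
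$$E\widehat W=\sum_j\ \sum_{x:C_j(x)=1}\frac{w(x)}{\mathrm{cov}(x)}=W(F).$$

By Example 1 and the two propositions, all calls in Step 2 succeed except with probability $2ke^{-\Delta}\le1/10$. Suppose they do. On the subcube of $C_j$ we have $w/W(C_j)\le e^2\mu_f$, so
$$\sum_x\frac{w(x)^2}{q_j(x)}\le e^{9K+4}W(C_j)^2\le e^{10K}W(F)^2,$$
where the sum is over the support of $q_j$. The conditional variance of $\widehat W$ is thus at most $ke^{10K}W(F)^2/Z\le\epsilon^2W(F)^2/8$. By Chebyshev's inequality, the total failure probability is at most $1/10+1/8<1/4$. The number of steps is $e^{O_d(\Delta)}/\epsilon^2$ in case (a) and $e^{O(\Gamma)}/\epsilon^2$ in case (b). □

**Corollary 1.** *Fix $d\ge1$ and $s\ge0$. Suppose that $w$ is positive and that $\pi_w$ has a $c$-approximation whose moral graph, after the deletion of at most $s$ unknown variables, has only blocks of at most $d+1$ vertices. Then the guarantees of Theorem 1 can be achieved from weight queries in $(cnkL)^{O_{d,s}(1)}/\epsilon^2$ steps.*

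**Proof.** Increase $\Delta$ by $s$. For each term, run FindTree and Anneal under each of the $m\le(2n+1)^s$ ways to fix at most $s$ more variables. Let $q_j$ be the uniform mixture of the results. The at most $2^s$ runs for the correct set partition the subcube of $C_j$, and Proposition 2 applies to them. So $q_j$ has full support on that subcube, and $\sum w^2/q_j\le me^{10K}W(F)^2$ when those runs succeed. Multiply $Z$ by $m$ and argue as before. □

### Analysis of Anneal

Fitting on samples controls the error only on typical points. The next lemma shows that control under every pinning also bounds an exponential moment. This keeps errors from accumulating over the rounds.

**Lemma 3.** *Let $v,r\in\mathcal L(T)$, $\kappa>0$, and $\delta=e^{-192\kappa}/(4N^2)$. If $\mu_v^\sigma(|r|>\kappa)\le\delta$ for every pinning $\sigma$, then $E_v^\sigma e^{8|r|}\le2e^{16\kappa}$ for every pinning $\sigma$.*

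**Proof.** Write $\mu=\mu_v$ and $r=\sum_zr_z(x_{B_z})$. Fix $\sigma$, and root $T$ at the node $o$ that it pins. Let $T_z$ be the subtree rooted at $z$, and let $R_z=\sum_{y\in T_z}r_y$. Let $S_z$ be the intersection of $B_z$ with the bag of its parent, with $S_o=B_o$.

*Centering.* Conditioning on $x_{S_z}$ gives a mixture of pinned distributions, under which $|r|>\kappa$ has probability at most $\delta$. Under this conditioning, $R_z$ and $r-R_z$ are independent. Fixing a suitable value of $r-R_z$ gives a number $m_z(x_{S_z})$ such that $Y_z=R_z-m_z$ satisfies
$$\mu\big(|Y_z|>\kappa\mid x_{S_z}\big)\le\delta.\tag{3}$$
At the root we take $m_o=0$. By the Markov property, (3) remains true if we also condition on all bags outside $T_z$.

Put $I_z=Y_z-\sum_{y\text{ child of }z}Y_y$. This is a function of $x_{B_z}$, and $r=\sum_zI_z$. We claim that $|I_z|\le6\kappa$ on $\Omega$. Condition on any pinning of $B_z$, and write
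$$I_z=r-(r-Y_z)-\sum_{y\text{ child of }z}Y_y .$$
The law of $r-Y_z$ is the same as when we condition only on $x_{S_z}$, so $|r-Y_z|\le2\kappa$ except with probability $2\delta$. Each of the other terms, of which there are at most four, has absolute value at most $\kappa$ except with probability $\delta$. Since $N\ge2$, we have $6\delta<1$, and all these bounds hold at some point. The pinning determines $I_z$, so the claim follows.

*Heavy pieces.* A *piece* with top $z$ is a set $T_z$ or $T_z\setminus T_y$, where $y$ is a proper descendant of $z$. There are at most $N^2$ pieces. The sum of the $I$'s over a piece is $Y_z$ or $Y_z-Y_y$. Call the piece *heavy* if this sum exceeds $2\kappa$ in absolute value. By (3), this has probability at most $2\delta$ given $\sigma$ and all bags outside $T_z$.

Let $J$ be the largest number of disjoint heavy pieces. Order any fixed family of disjoint pieces by increasing depth of their tops. Each piece avoids the subtrees rooted at later tops, so we may condition on the pieces in this order. A union bound over families gives
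$$\mu^\sigma(J\ge i)\le(2N^2\delta)^i.\tag{4}$$

*Bounding $r$.* Fix $x\in\Omega$. Repeatedly choose, among the heavy pieces with no marked node, one with the deepest top, and mark that top. A later piece that met an earlier one would contain its top. So the chosen pieces are disjoint, and at most $J$ nodes are marked. At the end, every heavy piece contains a marked node.

Close the marked set under lowest common ancestors, obtaining at most $2J$ nodes, and delete them. At most $6J+1$ components remain. Each has at most one deleted node directly below it, since the lowest common ancestor of two would lie in the component. Each component is therefore a piece, and it is not heavy. Thus
$$|r|\le6\kappa\cdot2J+2\kappa(6J+1)=\kappa(24J+2).$$
By (4), $E_v^\sigma e^{8|r|}\le e^{16\kappa}\sum_{i\ge0}(2N^2\delta e^{192\kappa})^i=2e^{16\kappa}$. □

**Proof of Proposition 1:** The claims about time and support follow from the description of Anneal. We show that, with high probability, after each round $i$,
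$$E^\sigma_{f_i}e^{2|g-f_i|}\le e^{9K}\quad\text{for every pinning }\sigma.\tag{5}$$
This holds initially, with $f_0=g=0$. Assume it for round $i-1$, and write $u=f_i$ and $v=h_{i/L}$. All bounds below are for every $\sigma$.

Since $|f_i-f_{i-1}|\le1$, the current $g$ satisfies
$$E_u^\sigma e^{2|g-u|}\le e^{9K+4}\le e^{10K}.\tag{6}$$
Taking $\lambda=\pm A/2$ and $\lambda=\pm4$ in (2) gives
$$\mu_u^\sigma(|u-v|>K)\le2e^{\Gamma-AK/4}\le e^{-8000K},\qquad E_u^\sigma e^{4|u-v|}\le2e^{17\Gamma}\le e^{K/2}.\tag{7}$$

By (6), (7) and Lemma 1, a sample has $|u-v|>K$ with probability at most $e^{10K-4000K}$. There are at most $NM\le e^{3201K}$ samples. So $v$ is feasible for the linear program except with probability $e^{-K}$.

By Lemma 2, except with a further probability $Ne^{-1600K}\le e^{-K}$, the solution satisfies $\mu_g^\sigma(|g'-u|>K)\le e^{-1600K}$. Using (6), (7) and Lemma 1 again,
$$\mu_u^\sigma(|g'-v|>2K)\le e^{10K-800K}+e^{-8000K}\le e^{-780K}.$$
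By the second part of (7), Lemma 1 applies to $u,v$ with $R=e^{K/2}$. Hence
$$\mu_v^\sigma(|g'-v|>2K)\le e^{K/2-390K}\le e^{-384K}/(4N^2).$$

Lemma 3 with $\kappa=2K$ now gives $E_v^\sigma e^{8|g'-v|}\le2e^{32K}$. Lemma 1 turns this into $E_u^\sigma e^{4|g'-v|}\le2e^{16.5K}$. By Cauchy–Schwarz and (7),
$$E_u^\sigma e^{2|g'-u|}\le\big(2e^{16.5K}e^{K/2}\big)^{1/2}\le2e^{8.5K}.$$
Rounding changes $g'$ by at most 1 everywhere, so (5) holds for round $i$.

All rounds succeed except with probability $2Le^{-K}\le e^{-\Gamma}$. Averaging (5) for $i=L$ over the pinnings of one bag gives $E_fe^{2|g-f|}\le e^{9K}$, and Lemma 1 finishes the proof. □

### Analysis of FindTree

In this subsection, implied constants depend only on $d$. We measure errors by $\psi(t)=\min(t,t^2)$. This function is increasing on $t\ge0$, and $\psi(Ct)\le C^2\psi(t)$ for $C\ge1$.

**Lemma 4.** *There is a constant $A_d\ge1$ with the following property. Let $r$ have degree at most $a$, and suppose $\Pr(|r|>2\Delta)\le e^{-A_d\Delta}$ under the uniform distribution. Then the numbers $\tau_v=\max_{S\ni v}|\hat r(S)|$ satisfy $\sum_v\psi(\tau_v)=O(\Delta)$.*

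**Proof.** Let $p=\Delta$. Norms are taken under the uniform distribution. For $I\subseteq[n]$, put
$$r_{I,\rho}=\sum_S\rho^{|S\cap I|}\hat r(S)x^S .$$
For $0\le\rho\le1$ this is an average of copies of $r$ with some signs flipped, so $\|r_{I,\rho}\|_p\le\|r\|_p$. The hypercontractive inequality states that $\|r_{[n],\rho}\|_{2p}\le\|r\|_p$ for $0\le\rho\le\sqrt{(p-1)/(2p-1)}$ (O'Donnell 2014, Chapters 9–10). This range includes $[0,1/2]$.

The function $r_{I,\rho}$ is a polynomial of degree at most $a$ in $\rho$. Let $\ell_I$ be its coefficient of $\rho^1$. Interpolating at $a+1$ fixed points of $[0,1/2]$ gives a constant $\alpha\ge1$ with
$$\|r\|_{2p}\le\alpha\|r\|_p,\qquad\|\ell_I\|_p\le\alpha\|r\|_p .$$
By Cauchy–Schwarz, $E|r|^p\le(2p)^p+\alpha^pe^{-A_dp/2}E|r|^p$. Taking $A_d=2\ln(2\alpha)$ yields $\|r\|_p\le4p$.

For each $v$, choose a set $S_v\ni v$ attaining $\tau_v$; we may take $|S_v|\le a$. Call $v$ *good* if $S_v\cap I=\{v\}$. For a uniformly random $I$ this has probability at least $2^{-a}$. Fix $I$ so that the good variables carry at least a $2^{-a}$ fraction of $\sum_v\psi(\tau_v)$.

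Write $\ell_I=\sum_{v\in I}x_v\ell_v$, where each $\ell_v$ depends only on variables outside $I$, and put $t_v=E|\ell_v|$. For good $v$, the number $\hat r(S_v)$ is a coefficient of $\ell_v$, so $t_v\ge\tau_v$. By symmetry and Jensen's inequality,
$$\Big\|\sum_{v\in I}t_vx_v\Big\|_p\le\Big\|\sum_{v\in I}x_v|\ell_v|\Big\|_p=\|\ell_I\|_p\le4\alpha p .$$

Take any disjoint sets $I_1,\dots,I_p\subseteq I$, and put $X_i=\sum_{v\in I_i}t_vx_v$. These are independent and symmetric, so given their absolute values they are all nonnegative with probability at least $2^{-p}$. Thus $\frac12\sum_iE|X_i|\le\|\sum_iX_i\|_p\le4\alpha p$. Khintchine's inequality gives $E|X_i|\ge\frac12\|X_i\|_2$, and therefore
$$\sum_{i=1}^p\Big(\sum_{v\in I_i}t_v^2\Big)^{1/2}\le\alpha'p,\qquad\text{where }\alpha'=16\alpha .$$

Taking singletons shows that the $p$ largest $t_v$ sum to at most $\alpha'p$, so the others are at most $\alpha'$. The squares of the others sum to at most $2\alpha'^2p$. Otherwise we could greedily form $p$ groups, each with sum of squares in $(\alpha'^2,2\alpha'^2]$, contradicting the last display. Hence $\sum_{v\in I}\psi(t_v)=O(p)$, which proves the lemma. □

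Assume now the hypotheses of Proposition 2. The polynomial $h$ is feasible in Step 2 of FindTree. By Lemma 2, with probability at least $1-e^{-\Delta}$, Lemma 4 applies to $r=g-h$. We condition on this event for the rest of the subsection.

For each block $D$ of $G$, let $r_D$ be the sum of those terms $\hat h(S)x^S$ for which $S\subseteq D$ and $S$ is not a clique of $H$. These are the interactions that FindTree misses. Let $b_D$ be the sum of the absolute values of the coefficients of $r_D$.

**Lemma 5.** $\sum_D\psi(b_D)=O(\Delta)$.

**Proof.** Call a pair *true* if it is an edge of $G$, and *false* otherwise. Consider any prefix of the scan. Let $H'$ be the graph accepted so far, and let it have $\phi$ false edges. We claim that at most $a^4\phi$ true pairs have been rejected. The ends of a rejected pair $uv$ are connected in $H'$, and the block of $H'+uv$ containing $uv$ has more than $a$ vertices. There are two kinds of rejected true pairs.

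In the first kind, $u$ and $v$ are not connected in $G\cap H'$. Choose one such pair from each block of $G$ that has one, and add the chosen pairs to $G\cap H'$. None of them lies on a cycle, because a cycle stays in one block of $G$ and would contain no other chosen pair. So each reduces the number of components by one. That number cannot fall below the number of components of $H'$, and initially exceeds it by at most $\phi$. Thus at most $\phi$ blocks of $G$ contain a pair of this kind.

In the second kind, $u$ and $v$ are joined by a path $P$ in $G\cap H'$. This path lies in the block $D$ of $G$ containing $uv$. The block of $H'+uv$ containing $uv$ consists of $uv$ and the blocks of $H'$ that share an edge with $P$. It has more than $a$ vertices, so it is not a subgraph of $G$. Hence some block of $H'$ contains both a false edge and an edge of $D$. At most $\phi$ blocks of $H'$ contain a false edge, and each has at most $\binom a2-1$ true edges. So at most $(\binom a2-1)\phi$ blocks $D$ arise.

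Each block of $G$ has at most $\binom a2$ edges, which proves the claim. The set $\{uv:\psi(\omega_{uv})>t\}$ is a prefix for each $t>0$. Integrating over $t$ gives
$$\sum_{uv\in G\setminus H}\psi(\omega_{uv})\le a^4\sum_{uv\in H\setminus G}\psi(\omega_{uv}).\tag{8}$$

Put $\gamma_{uv}=\min(\tau_u,\tau_v)$. In either $G$ or $H$, root the incidence forest at variables, and charge each edge to an end that is not the parent of its block. Each variable is charged fewer than $a$ times. By Lemma 4, the sum of $\psi(\gamma_{uv})$ over the edges of either graph is $O(\Delta)$.

A false pair lies in no monomial of $h$, so it has $\omega_{uv}\le\gamma_{uv}$. Both sides of (8) are therefore $O(\Delta)$. Finally, $r_D$ has at most $2^a$ terms. Each contains an edge $uv\in G\setminus H$ of $D$, and its coefficient is at most $\omega_{uv}+\gamma_{uv}$ in absolute value. Summing over $D$ proves the lemma. □

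The missed interactions can still have total strength of order $\sqrt n$. We now show that, after a suitable change of the linear terms, they form a martingale with small increments.

**Proof of Proposition 2:** The running time is that of one linear program of size $e^{O(\Delta)}$, plus the scan. The returned tree $T$ has size $O(n^2)$. It remains to construct $h_\beta$ and verify (2). Fix $\beta\in[0,1]$ and let $\mu=\mu_{\beta h}$.

*The function $h_\beta$.* Let $u_D$ be the orthogonal projection of $\beta r_D$, in $L^2(\mu)$, onto the affine functions of $x_D$. Put $\xi_D=\beta r_D-u_D$. The variables are binary, so
$$E_\mu[\xi_D\mid x_v]=0\quad\text{for every }v\in D.\tag{9}$$

By the Cauchy–Binet formula, the solution of a full-rank least squares problem with positive weights is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle 1990). Here those subsystems have $\pm1$ matrices of order at most $a+1$, and right-hand sides bounded by $b_D$. By Cramer's rule, the coefficients of $u_D$ are $O(b_D)$, whatever $\mu$ is. So $\theta_D=\max|\xi_D|$ is $O(b_D)$. Lemma 5 gives $\sum_D\psi(\theta_D)=O(\Delta)$, and in particular each $b_D$ and $\theta_D$ is $O(\Delta)$.

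Define
$$h_\beta=\beta h-\sum_D\xi_D=\beta\Big(h-\sum_Dr_D\Big)+\sum_Du_D .$$
Its monomials are cliques of $H$, so $h_\beta\in\mathcal L(T)$. Its coefficients are at most $e^{2\Delta}+O(n\Delta)=e^{O(\Delta)}$ in absolute value.

*Conditioning on a connected set.* Let $Q$ be empty or a set of variables that induces a connected subgraph of $G$. Let $\mathcal D$ be any collection of blocks of $G$, each meeting $Q$ at most once. We claim that
$$E_\mu\Big[\exp\Big(\lambda\sum_{D\in\mathcal D}\xi_D\Big)\Bigm|x_Q\Big]\le\exp\Big((1+\lambda^2)\sum_{D\in\mathcal D}\psi(\theta_D)\Big).\tag{10}$$

Root each tree of the incidence forest of $G$ at a variable, using a variable of $Q$ in the tree that contains $Q$. If $Q$ is nonempty, then $Q$ and the blocks that meet it at least twice form a subtree containing a root. First expose the roots, the variables of $Q$, and the variables of those blocks. Then expose the remaining blocks from the top down.

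When the turn of a remaining block $D$ comes, its parent variable $v$ has been exposed, and no variable below $D$ has. Since $v$ separates the variables below $D$ from all others, the conditional law of $x_D$ is $\mu(\cdot\mid x_v)$. By (9), $\xi_D$ has conditional mean zero. By Hoeffding's lemma and the bound $|\xi_D|\le\theta_D$, the conditional expectation of $e^{\lambda\xi_D}$ is at most
$$\min\big(e^{\lambda^2\theta_D^2/2},e^{|\lambda|\theta_D}\big)\le e^{(1+\lambda^2)\psi(\theta_D)}.$$
Multiplying these bounds proves (10).

*Conditioning on a bag.* Let $\sigma$ pin a bag $B$ of $T$. This bag need not be connected in $G$. Consider a pair $u,v\in B$ that is connected in $G$ but not in $G\cap H$. Follow the path from $u$ to $v$ in the incidence forest of $G$. For some block on this path, its two neighbors on the path are not connected in $G\cap H$. Mark one such block for each such pair. Obtain $G^-$ from $G$ by deleting the edges of marked blocks that are not in $H$. Every such pair $u,v$ is disconnected in $G^-$.

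Let $U_1,\dots,U_m$, with $m\le a$, be the components of $G^-$ that meet $B$. Let $U_0$ contain all other variables, and put $Q_i=B\cap U_i$. Any two variables of $Q_i$ are joined by a path in $G\cap H$. That path stays in $B$ because $B$ is a block of $H$, and it stays in $U_i$ because $G\cap H\subseteq G^-$. So each $Q_i$ is empty or connected in $G$.

A monomial of $h$ that lies in no single $U_i$ contains a deleted edge, so it belongs to $r_D$ for a marked block $D$. Hence $\beta h$ is uniformly within $O(\Delta)$ of a sum of functions of the separate $x_{U_i}$. It follows that $\mu$ is pointwise within a factor $e^{O(\Delta)}$ of a product distribution over the $U_i$. There are at most $a+1$ factors, so $\mu$ is also within $e^{O(\Delta)}$ of the product of its own marginals on the $U_i$. This remains true after conditioning both distributions on $\sigma$.

At most $a^2$ blocks of $G$ are marked or meet $B$ at least twice, and their $\xi_D$ total $O(\Delta)$ in absolute value. Every other block lies in one $U_i$ and meets $Q_i$ at most once. Applying (10) to each $U_i$, we obtain
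$$E^\sigma_{\beta h}\exp\Big(\lambda\sum_D\xi_D\Big)\le e^{O(\Delta)(1+|\lambda|)}\exp\Big((1+\lambda^2)\sum_D\psi(\theta_D)\Big)\le e^{O(\Delta)(1+\lambda^2)}.$$
By (1), $\mu^\sigma_{\beta f}\le e^{2\Delta}\mu^\sigma_{\beta h}$, and $\beta f-h_\beta$ is within $\Delta$ of $\sum_D\xi_D$. So (2) holds with $\Gamma=A'_d\Delta$ for a large enough constant $A'_d$. □

### What Weight Queries Cannot Do

Part (i) below adapts the construction of Chierichetti et al. (2015) and Feige, Feldman, and Talgam-Cohen (2017). Parts (ii) and (iii) show that Theorem 1 needs some restriction on the graph and some information about zeros.

**Proposition 3.** *Consider randomized algorithms with unlimited computation that access $w$ only through QueryWeight and succeed with probability at least $3/4$. Suppose that $\pi_w$ has a 2-approximation $\pi^*$ whose graph is given.*

*(i) Outputting a $2^{n^{1/3}-1}$-approximation to $\pi_w$ can require $\exp(\Omega(n^{1/3}))$ queries, even if $w$ is positive and $\pi^*$ has no edges.*

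*(ii) Estimating the weight of one term with $\epsilon=1/2$ can require $\exp(\Omega(n^{1/9}))$ queries, even if $w$ is positive and $\pi^*$ has in-degree 3.*

*(iii) If zeros may occur at unknown positions, the task in (ii) can require $\Omega(2^n)$ queries, even if the graph is a star.*

**Proof.** For (i) and (ii), take a uniformly random sign vector $s$ and let $w_s=2^{[\Phi_s]}$, where $[\cdot]$ rounds to a nearest integer and $\Phi_s$ is given below. The distribution proportional to $2^{\Phi_s}$ is a 2-approximation to $\pi_{w_s}$. Suppose that $\Pr_s(|\Phi_s|\ge1/2)\le\eta$ at each fixed valuation. Then an algorithm making $o(1/\eta)$ queries behaves on $w_s$ exactly as on $w\equiv1$, with probability $1-o(1)$.

(i) Take $\Phi_s(x)=n^{-2/3}\sum_is_ix_i$. Hoeffding's inequality gives $\eta\le2\exp(-n^{1/3}/8)$. The distribution $\pi$ output on $w\equiv1$ has $\pi(s)\le\pi(-s)$ for at least half of all $s$. Since $w_s(s)/w_s(-s)\ge2^{2n^{1/3}-1}$, the output is wrong for those $s$.

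(ii) Use the $n=m+m^3$ variables $x_i$ and $y_{ijl}$, for $i,j,l\in[m]$, and take
$$\Phi_s(x,y)=2m^{-2}\sum_{i,j,l}y_{ijl}\,s_is_js_l\,x_ix_jx_l .$$
Under the distribution proportional to $2^{\Phi_s}$, the $x_i$ are independent and uniform, and $y_{ijl}$ has parents $x_i,x_j,x_l$. At a fixed valuation, $\Phi_s$ is a cubic polynomial in $s$ with second moment at most $4m^{-4}\big(36\binom m3+9m^3\big)\le60/m$. A cubic polynomial exceeds $t$ times its $L^2$ norm in absolute value with probability $\exp(-\Omega(t^{2/3}))$ for large $t$ (O'Donnell 2014, Theorem 9.23). So $\eta=\exp(-\Omega(m^{1/3}))$. The term that sets all $y_{ijl}=1$ has weight $2^m$ under $w\equiv1$. Under $w_s$ its weight is at least $2^{2m}$, from $x=s$ alone.

(iii) Let the star have root $y$ and leaves $x$, and put $w(-1,x)=1$. Let $w(1,x)$ be either identically zero or the indicator of one unknown point. Each choice is represented exactly by a network on the star. Estimating the weight of the term $y=1$ solves unstructured search among $2^{n-1}$ points. □

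## Summary and Future Work

For positive weights, the existence of an approximating polytree of bounded in-degree is enough for an unbiased FPRAS for GWMC on DNF formulas. For other networks with small junction trees, the tree and the positions of the zeros are enough.

The main open question is whether the graph can also be withheld for all positive networks of bounded treewidth. There, many weak edges can join the same two strongly correlated regions and act together, so our martingale argument does not apply. It would also be useful to reduce the exponents far enough for the method to be tested on market data.
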